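# Dual-Tree Borůvka with Bounding Boxes: Nearly Tight Bounds and a Threshold at Expansion Constant 16

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dual-tree Borůvka algorithm of March, Ram and Gray is a standard method for computing Euclidean minimum spanning trees. Its near-linear adaptive bound is stated for cover trees, while its fastest reported version uses a kd-tree and prunes with axis-parallel bounding boxes. We show that the bound does not extend to any tree that prunes in this way, and we determine what replaces it.

Fix a bound $c=2^k\ge16$ on the expansion constant, assume a bounded linkage expansion constant, and let $\Lambda=\min\{d,N^{4/k}\}$. For $N$ points of $\mathbb R^d$ in their given coordinates, the best box hierarchy and traversal visit $N^{1\pm o(1)}\Lambda^{k/4-1}$ node pairs in the worst case. Almost linear cost in every dimension is therefore possible exactly when $c\le16$. For single-tree traversals the answer is $N^{1\pm o(1)}\Lambda^{k/4-1/2}$, so in high dimension the second tree gives a polynomial saving.

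## 1. INTRODUCTION

We study the limits of tree-based algorithms for the Euclidean Minimum Spanning Tree (EMST) of a set $S$ of $N$ points in $\mathbb R^d$. The DualTreeBoruvka algorithm of March, Ram and Gray [17] performs each Borůvka step by traversing pairs of tree nodes. It discards a pair when the two nodes are too far apart to supply an edge.

They give two versions. For the cover tree version they state the bound
$$O\big(\max\{c^6,c_p^2c_l^2\}\,c^{10}\,N\log N\,\alpha(N)\big),$$
where $c$, $c_p$ and $c_l$ are the expansion, cluster expansion and linkage expansion constants of the data. The ambient dimension does not appear. For the kd-tree version they prove correctness but no bound. That version is the fastest in their scaling experiments, and it remains in wide use [18].

**Adaptive Analysis of Boxes.** It is natural to ask whether the same three constants control the kd-tree version. If they do not, one might hope that a better splitting rule or traversal order would repair it. We show that the obstacle is the distance test between bounding boxes itself.

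**Our Contribution.** We measure cost by the number of node pairs visited. Fix $c=2^k\ge16$, so that $k$ plays the role of an intrinsic dimension, and let
$$\Lambda=\min\{d,\;N^{4/k}\}.$$
We show:

- **A lower bound for every box hierarchy.** There are sets with expansion and cluster expansion constants at most $c$, and with $c_l=1$, on which every dual-tree traversal costs $N\Lambda^{k/4-1}/\operatorname{polylog}N$ or more. Every single-tree traversal costs $N\Lambda^{k/4-1/2}/\operatorname{polylog}N$ or more. The tree may depend on the data in any way.
- **A matching upper bound.** Every set with expansion constant at most $c$ has a box hierarchy and traversals that attain both quantities within a factor $c_l\,2^{O(\sqrt{\log N})}$. For $d\ge N^{4/k}$ the factor is $O(c_l\log^4N)$.
- **A threshold and a separation.** For bounded $c_l$ and unrestricted dimension, the optimal dual-tree exponent is $2-4/\log_2c$. It equals 1 at $c=16$ and tends to 2 as $c$ grows. The optimal single-tree exponent is $2-2/\log_2c$. At $c=16$ there are sets on which a dual-tree traversal costs $N\operatorname{polylog}N$, while every single-tree traversal costs at least $N^{3/2}/\operatorname{polylog}N$.

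These results concern boxes aligned with the input coordinates. The upper bound counts node pairs and excludes the time to construct the hierarchy and plan its splits.

**Paper Outline.** Section 2 discusses earlier work. Section 3 gives the parameters of the data, and Section 4 defines the class of algorithms. We prove the lower bound in Section 5 and the upper bound in Section 6. Section 7 concludes.

## 2. RELATED WORK

**Tree-Based EMST Algorithms.** Bentley and Friedman [3] compute the EMST by single-tree searches in a kd-tree. March et al. [17] use the dual-tree framework of Gray and Moore [10], and Curtin et al. [6] formulate their algorithm for arbitrary trees and traversals. Recently, Quadros and Cançado [18] proved a near-linear bound for a grid-based Borůvka algorithm on random points in dimensions two and three.

**Cover Trees.** Cover trees [4] adapt to the expansion constant of Karger and Ruhl [13]. For all nearest neighbors on cover trees, the advantage claimed for dual-tree over single-tree search is a logarithmic factor [19]. Elkin [8] gives counterexamples to steps in the analyses of [4, 17, 19], and we use none of those runtime bounds. Elkin and Kurlin [9] prove that $O(N\log N)$ distance evaluations suffice for all nearest neighbors when $c$ is fixed. On our hard sets the nearest neighbor edges form the entire EMST, so these sets are easy for metric trees.

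**Boxes and Intrinsic Dimension.** Under average-case models, Korn et al. [14] relate the cost of R-tree search to fractal dimension, and Maneewongvatana and Mount [16] analyze kd-trees on low-dimensional flats.

The closest negative results concern particular splitting rules or other measures of quality. Dasgupta and Freund [7] show that axis-parallel splits can reduce cell diameters slowly on data of low intrinsic dimension, and Vempala [20] shows that random rotation repairs this. Bazzani and Dasgupta [2] show that the standard kd-tree search visits every leaf on full-dimensional random data once $d$ is polylogarithmic in $N$. Agarwal et al. [1] prove lower bounds for all box hierarchies, but for range queries in fixed dimension.

We know of no earlier lower bound for dual-tree traversals that covers all box hierarchies on data of bounded expansion.

## 3. PROPERTIES OF THE DATA

As in [17], all pairwise distances in $S$ are distinct. Let $B(x,r)=\{y\in S:|x-y|\le r\}$. A *Borůvka step* adds the shortest edge leaving each component. Starting from singletons, successive steps produce the *levels* of the Borůvka clustering. There are at most $\log_2N$ steps.

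**Definition 1.** The *expansion constant* of $S$ is at most $c$ if $|B(x,2r)|\le c\,|B(x,r)|$ for all $x\in S$ and $r>0$.

**Definition 2.** The *cluster expansion constant* $c_p$ is defined by the same inequality at every level, counting the clusters that meet each ball.

**Definition 3.** The *linkage expansion constant* $c_l$ is the least number with the following property. Let $S_1,S_2$ be subsets of two different clusters at one level. If $S_1\times S_2$ has $m\ge1$ pairs within distance $r$, then it has at most $c_l\,m$ pairs within distance $2r$.

These are the parameters of [17], with the requirements $x\in S$ and $m\ge1$ added. Without them, empty balls make the constants infinite. Throughout, $c=2^k\ge16$ is fixed and hidden constants depend only on $c$.

Parts (a)–(c) of the next lemma are standard [4, 9, 13].

**Lemma 3.1.** *Let $S$ have expansion constant at most $c$. Let $x\in S$ and $0<r\le R$.*

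*(a) $|B(x,R)|\le(2R/r)^k\,|B(x,r)|$.*

*(b) A subset of $B(x,R)$ with pairwise distances greater than $r$ has $O((R/r)^k)$ points.*

*(c) Only $O(\log N)$ of the annuli $B(x,2^{i+1})\setminus B(x,2^i)$, $i\in\mathbb Z$, are nonempty.*

*(d) At a level with at least two clusters, every cluster has $O(c_l\log N)$ points.*

*Proof.* For (a), double the radius $\lceil\log_2(R/r)\rceil$ times.

For (b), the balls $B(y,r/2)$ around the points of the subset are disjoint and lie in $B(x,2R)\subseteq B(y,3R)$. By (a), each holds at least a fraction $(r/12R)^k$ of $B(x,2R)$.

For (c), let $y$ lie in the $i$th annulus and put $s=|x-y|$. The ball $B(y,s/3)$ lies in $B(x,2^{i+2})$ and misses $B(x,2^{i-1})$, while $B(y,8s/3)$ contains $B(x,2^{i-1})$. Hence
$$|B(x,2^{i+2})|\ge(1+c^{-3})\,|B(x,2^{i-1})|.$$
This can hold for only $O(\log N)$ values of $i$ in each residue class modulo 3.

For (d), take $x$ outside the cluster. Let $S_1=\{x\}$, and let $S_2$ be a nonempty intersection of the cluster with one annulus around $x$. Exactly one pair attains the least distance $r$, and all pairs are within $2r$. Thus $|S_2|\le c_l$, and (c) completes the proof. ∎

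**Intuition for the Exponents.** The following sketch is not used in the proofs. Suppose nearest neighbors are at distance 1, and a ball of radius $\rho$ holds $\rho^k$ points. If differences are spread evenly over the coordinates, they have size $\rho/\sqrt d$ in each.

A perturbation of norm below 1 can overwhelm such a difference on about a $\rho^{-2}$ fraction of the coordinates. The box of about $\rho^2$ perturbed points therefore comes close to the whole ball. A prune can then dismiss only about $\rho^2\times\rho^2$ pairs in the ball, or $1\times\rho^2$ pairs for a single tree.

A tree might group points whose perturbations avoid the same coordinates. This turns out to be possible only for $\rho>d^{1/4}$, so the critical radius is $\rho=\Lambda^{1/4}$.

## 4. DUAL-TREE BORŮVKA ON A BOX HIERARCHY

A *box hierarchy* on $S$ is a binary tree whose nodes are nonempty subsets of $S$. The root is $S$, the two children of a node partition it, and the leaves are singletons. The splits need not be made by hyperplanes. We use the following notation:

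- $\operatorname{gap}(Q,R)$ is the distance between the smallest axis-parallel boxes containing $Q$ and $R$.
- $C_q$ is the current component of $q$.
- $\delta(q)$ is the length of the shortest edge leaving $C_q$.
- $u(C)$ is the length of the best edge leaving $C$ found so far, so that $u(C_q)\ge\delta(q)$.

```
Algorithm 1  One Borůvka step on a box hierarchy
1: u(C) = ∞ for every component C
2: W = {(S,S)} (dual-tree), or W = {({q},S) : q in S} (single-tree)
3: while W is not empty do
4:    remove a pair (Q,R) from W
5:    if Q ∪ R lies in one component then discard it
6:    else if gap(Q,R) > max{u(C_q) : q in Q} then discard it
7:    else if Q = {q} and R = {q'} then
         update u(C_q) and its edge with (q,q')
8:    else split a non-leaf node of the pair into its children,
         and add the two resulting pairs to W
```

The hierarchy, the order in line 4, and the choice in line 8 are arbitrary. The *cost* is the number of executions of line 4 over all steps.

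This model contains the kd-tree algorithm of [17] up to a constant factor, counting its recursive calls and the point pairs it examines. Its four-way recursion amounts to three splits, and a leaf with several points can be refined to singletons. Looser boxes only weaken line 6.

Call $(Q,R)$ *final* if both sets are singletons, or if $\operatorname{gap}(Q,R)>\max_{q\in Q}\delta(q)$ in every step.

**Theorem 4.1.** *Let $\mathcal F$ be a partition of $S\times S$ into products $Q\times R$ of final node pairs. Then some dual-tree traversal computes the EMST at cost at most $2|\mathcal F|\log_2N$. If every $Q$ is a singleton, so does some single-tree traversal.*

*Proof.* We always remove a pair of least gap, as in incremental distance joins [12]. Let $(q^*,q')$ be the shortest edge leaving $C_q$, with $q^*\in C_q$. A pair containing this edge has gap at most $\delta(q)$, so it is never discarded. The step is therefore correct. Moreover, the edge reaches line 7 before any pair of gap greater than $\delta(q)$ is removed. It follows that a final pair is never split.

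We keep every pair in $W$ a union of members of $\mathcal F$, using a standard property of dyadic tilings [15]. Suppose $Q\times R$ is a union of at least two members. These cannot include both one of the form $Q\times R'$ and one of the form $Q'\times R$, since the two would intersect and hence both equal $Q\times R$. So either every member lies over a child of $Q$, or every member lies over a child of $R$. We split that node.

The visited pairs thus form a binary forest with at most $|\mathcal F|$ leaves, and each step costs at most $2|\mathcal F|$. ∎

## 5. LOWER BOUND ANALYSIS

Our main result is the following.

**Theorem 5.1.** *Fix $c=2^k\ge16$. For all sufficiently large $N$ and all $d\ge1$, there is a set of $N$ points in $\mathbb R^d$ with expansion constant at most $c$, $c_p\le c$ and $c_l=1$, such that the following holds on every box hierarchy. Every dual-tree traversal has cost*
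$$\Omega\big(N\Lambda^{k/4-1}/\log^{3k}N\big),$$
*and every single-tree traversal has cost*
$$\Omega\big(N\Lambda^{k/4-1/2}/\log^{3k}N\big).$$

The theorem follows from a construction that makes no reference to trees. Write $L=\ln N$.

**Theorem 5.2.** *Let $N$ be sufficiently large and $\Lambda\ge L^9$. There are points $x_1,\dots,x_N\in\mathbb R^d$ with distinct distances, and integers $2\le m\le\sqrt\Lambda$ and $n\le N/2$ with $n=\Omega(\Lambda^{k/4}/L^{2k})$, such that:*

*(i) The expansion constant is at most $c$.*

*(ii) All distances exceed 1, and the nearest neighbor of $x_{i+1}$ is $x_i$.*

*(iii) Call $x_i$ and $x_j$ close if $1\le|i-j|\le n$. If $Q$ and $R$ are disjoint sets of these points, and at least $m$ points of $Q$ have a close point in $R$, then $\operatorname{gap}(Q,R)<1$.*

*Proof of Theorem 5.1.* Suppose first that $\Lambda\ge L^9$, and take the set of Theorem 5.2. By (ii), one Borůvka step connects it. The only levels are the singletons and the whole set, so $c_p\le c$ and $c_l=1$.

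In this step, the pairs that are not split partition $S\times S$. Each is either a pair of singletons or a pair with gap greater than 1. In the second case the two nodes are disjoint. By (iii), applied in both directions, fewer than $m$ points of either node have a close point in the other.

Every unsplit pair therefore contains at most $m^2$ ordered close pairs, and at most $m$ if $Q$ is a singleton. There are at least $Nn$ ordered close pairs. The costs are thus at least $Nn/m^2$ and $Nn/m$, respectively.

If $\Lambda<L^9$, both claimed bounds are $O(N)$. Take generic points on a line whose consecutive distances increase within $(1,1.01)$. The expansion constant is below 6, and again one step connects the set. Every pair $(\{q\},\{q\})$ must be visited, so the cost is at least $N$. ∎

The construction starts from a snowflaked line, shifted slightly to control small balls. Set
$$\zeta=1/L,\qquad \lambda=1+40\zeta,\qquad \theta=\log_c(2\lambda^2).$$
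Then $\theta>1/k$ and $\theta=1/k+O(1/L)$, so $\theta\le0.28$ for large $N$. Define $f(0)=0$ and
$$f(t)=\Big(\frac{7t-4}{3}\Big)^{\theta}\quad\text{for integers }t\ge1.$$
Note that $f(1)=1$ and $t^\theta\le f(t)\le(3t)^\theta$.

**Lemma 5.3. (Embedding)** *There are Euclidean vectors $v_1,\dots,v_N$ with $|v_i-v_j|=f(|i-j|)$.*

*Proof.* The increments of $f^2$ are positive and nonincreasing, because $2\theta<1$ and $f(2)^2\le(10/3)^{0.56}<2$. Hence, for $0\le t\le N$,
$$f(t)^2=\sum_{s=1}^Nw_s\min\{t,s\}\quad\text{with all }w_s\ge0.$$
The indicator vectors of $\{i,\dots,i+s-1\}$ and $\{j,\dots,j+s-1\}$ have squared distance $2\min\{|i-j|,s\}$. Scale them by $\sqrt{w_s/2}$ and concatenate over $s$. ∎

**Lemma 5.4. (Expansion Bound)** *If $f(|i-j|)/\lambda\le|x_i-x_j|\le\lambda f(|i-j|)$ for all $i,j$, then the expansion constant is at most $c$.*

*Proof.* Given $r>0$, let $t\ge0$ be the largest integer with $\lambda f(t)\le r$. Then $B(x_i,r)$ contains every $x_j$ with $|i-j|\le t$.

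If $x_j\in B(x_i,2r)$ and $t'=|i-j|\ge1$, then
$$f(t')\le2\lambda r<2\lambda^2f(t+1)=c^\theta f(t+1).$$
So $7t'-4<c(7t+3)$. Since $c\ge15$, this gives $t'+\frac12\le c\,(t+\frac12)$.

The number of indices within $t$ of $i$ is
$$\big(\min\{i-1,t\}+\tfrac12\big)+\big(\min\{N-i,t\}+\tfrac12\big).$$
Replacing $t$ by the largest such $t'$ multiplies each term by at most $c$. ∎

*Proof of Theorem 5.2.* We use $D+1$ coordinates, where $D=\lfloor\Lambda\rfloor-1$, and set the others to zero. Note that $L^9-2\le D\le N$. Put
$$p=\frac{2L}{\sqrt D},\qquad \sigma=\frac{\zeta}{2\sqrt{pD}},\qquad m=\Big\lceil\frac{\sqrt D}{2}\Big\rceil,\qquad \rho=\frac{D^{1/4}}{9L^2}.$$
For large $N$ we have $p\le1/2$ and $2\le m\le\sqrt D$, and $\rho$ tends to infinity.

Let $n$ be the largest integer with $f(n)\le\rho$. Then $n\le\rho^k\le N/2$. Also $n\ge\lfloor\rho^{1/\theta}/3\rfloor=\Omega(\rho^k)$, because $1/\theta=k-O(1/L)$ and $\rho\le N$.

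*Spreading the Curve.* Let $G$ have $D$ rows of independent Gaussian entries with mean 0 and variance $1/D$, and put $y_i=Gv_i$. For a fixed unit vector $v$, the usual Johnson–Lindenstrauss estimate gives $\big||Gv|-1\big|\le\zeta$ except with probability $2e^{-\zeta^2D/8}$. Each coordinate of $Gv$ has absolute value at most $3\sqrt{L/D}$ except with probability $2N^{-9/2}$.

By a union bound, we can fix $G$ so that both estimates hold in all directions $v_i-v_j$. Since $3\rho\sqrt{L/D}\le\sigma$, we obtain
$$(1-\zeta)f(|i-j|)\le|y_i-y_j|\le(1+\zeta)f(|i-j|)\quad\text{for all }i,j,\tag{1}$$
$$\|y_i-y_j\|_\infty\le\sigma\quad\text{whenever }|i-j|\le n.\tag{2}$$

*Sparse Noise.* Let $z_1,\dots,z_N\in\mathbb R^D$ have independent entries, equal to $\sigma$ with probability $p$, to $-\sigma$ with probability $p$, and to 0 otherwise. We use the Chernoff bound in this form: a sum of independent indicators with mean at most $\mu$ reaches $2\mu$ with probability at most $e^{-\mu/3}$. With probability $1-o(1)$, every $z_i$ has at most $4pD$ nonzero entries, and then
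$$|z_i|\le\zeta.\tag{3}$$

Call a sequence of index pairs $(i_1,j_1),\dots,(i_m,j_m)$ *admissible* if the $i_s$ are distinct and no $j_s$ is among them. Call coordinate $\ell$ *good* for the sequence if $(z_{i_s}-z_{j_s})_\ell$ is at least $\sigma$ for some $s$ and at most $-\sigma$ for some other $s$. Otherwise it is *bad*.

Fix the sequence and $\ell$, and reveal the entries $(z_{i_s})_\ell$. The probability that none equals $\sigma$ is $(1-p)^m\le1/N\le p$. Otherwise, take the first $s$ for which one does. The entry $(z_{j_s})_\ell$ has not been revealed, and it equals $\sigma$ with probability $p$. If it does not, the difference is at least $\sigma$. The same argument applies to $-\sigma$, so $\ell$ is bad with probability at most $4p$.

The coordinates are independent, and there are at most $N^{2m}$ sequences. The probability that some admissible sequence has $8pD$ or more bad coordinates is at most
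$$N^{2m}e^{-4pD/3}\le\exp\big(2L\sqrt D-\tfrac83L\sqrt D\big)=o(1).$$
Fix noise for which (3) holds and no such sequence exists. Put $x_i'=y_i+z_i$. By (1) and (3), $|x_i'-x_j'|$ lies between $(1-3\zeta)f(|i-j|)$ and $(1+3\zeta)f(|i-j|)$.

*Ordering the Edges.* Choose $e_1<\dots<e_{N-1}$ in $(1+3\zeta,\,1+4\zeta)$, and let
$$\eta_i=\big(e_i^2-|x_{i+1}'-x_i'|^2\big)^{1/2}\le4\sqrt\zeta.$$
Set $\tau_1=0$. Set $\tau_{i+1}=\tau_i-\eta_i$ if $\tau_i\ge0$, and $\tau_{i+1}=\tau_i+\eta_i$ otherwise. Then $|\tau_i|\le4\sqrt\zeta$ for all $i$. Define $x_i=(x_i',\tau_i)$.

The last coordinate adds at most $64\zeta$ to any squared distance. The hypothesis of Lemma 5.4 therefore holds, strictly for $i\ne j$. This proves (i).

Consecutive points are at distance exactly $e_i$. All other distances are at least $(10/3)^{1/k}/\lambda$, which exceeds $1+4\zeta$ for large $N$. This proves (ii).

*Bounding the Gap.* Sets $Q,R$ as in (iii) give an admissible sequence with $x_{i_s}\in Q$, $x_{j_s}\in R$ and $|i_s-j_s|\le n$.

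In a good coordinate, (2) shows that some point of $Q$ is at or above a point of $R$, and some point of $Q$ is at or below a point of $R$. The projections of the two boxes therefore meet. In a bad coordinate, the pair $(i_1,j_1)$ shows that the projections are within $3\sigma$. Including the last coordinate,
$$\operatorname{gap}(Q,R)^2\le8pD\cdot9\sigma^2+64\zeta=18\zeta^2+64\zeta<1.$$
This proves (iii).

Properties (i)–(iii) rest on finitely many strict inequalities between continuous functions of the points. A sufficiently small generic perturbation preserves them and makes all distances distinct. ∎

The counting argument uses only that a pruned pair has gap at least 1. The bound therefore holds even if the values $\delta(q)$ are supplied in advance. On the sets of Theorem 5.2, it also holds if the pairs are covered using several trees, and it bounds the size of any well-separated pair decomposition whose boxes are at least as far apart as the diameter of either set.

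## 6. UPPER BOUND ANALYSIS

We now show that both exponents in Theorem 5.1 are optimal.

**Theorem 6.1.** *Let $S\subset\mathbb R^d$ have $N$ points, expansion constant at most $c=2^k\ge16$, and linkage expansion constant $c_l$. There is a box hierarchy on $S$ with a dual-tree traversal of cost at most*
$$H\,c_l\,N\Lambda^{k/4-1}$$
*and a single-tree traversal of cost at most*
$$H\,c_l\,N\Lambda^{k/4-1/2},$$
*where $H=2^{O(\sqrt{\log N})}$. If $d\ge N^{4/k}$, one can take $H=O(\log^4N)$.*

We first need a net hierarchy and a pair decomposition, both standard [4, 5, 11]. We may assume that $N$ is large.

**Cells.** For $i\in\mathbb Z$, let $X_i$ be a maximal subset of $S$ with pairwise distances greater than $2^i$. When $X_i=S$, put $\pi_i(x)=x$. For larger $i$, let $\pi_i(x)$ be the point of $X_i$ nearest to $\pi_{i-1}(x)$. Then $|\pi_i(x)-\pi_{i-1}(x)|\le2^i$. Hence $x$, and every $\pi_j(x)$ with $j\le i$, is within $2^{i+1}$ of $\pi_i(x)$.

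A *cell at scale $i$* is a class of points with the same value of $\pi_i$, called its *center*. The cells are nested. By Lemma 3.1(b), a cell at scale $i$ contains $O(2^{(i-s)k})$ cells at scale $s\le i$. Merge repeated cells and refine the resulting tree to a binary hierarchy $T_0$.

If the cell of $x$ changes between scales $i-1$ and $i$, then two points of $X_{i-1}$ lie within $3\cdot2^i$ of $x$. One of them is farther than $2^{i-2}$ from $x$. By Lemma 3.1(c), $T_0$ has depth $O(\log N)$.

**Blocks.** Two cells at scale $i$ are *near* if their centers are within $48\cdot2^i$. If so, the cells containing them at scale $i+1$ are also near. A *block* is an ordered pair $(A,B)$ of cells at scale $i$ that are not near, but whose containing cells at scale $i+1$ are near. Every ordered pair of distinct points lies in exactly one block.

The centers $a,b$ of a block satisfy
$$48\cdot2^i<|a-b|\le100\cdot2^i.$$
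By Lemma 3.1(b) and (c), each point belongs to $O(1)$ blocks at each of $O(\log N)$ scales. Let $h=O(\log N)$ bound both the number of blocks containing a point and the number of nodes on a root-to-leaf path of $T_0$.

**Lemma 6.2. (Piece Bound)** *Let $A$ be a cell at scale $i$ with at most $n$ points. Let $j\le i$ and $U=\min\{2^{i-j},n^{1/k}\}$. Then $A$ can be partitioned into $O(hU^{k-2})$ nodes $P$ of $T_0$ such that the bounding box of $\pi_j(P)$ has diagonal at most $2^i$.*

*Proof.* We chain over scales. Let $\beta(P)$ be the diagonal of the box of $\pi_j(P)$, and let $N_s(P)$ be the number of cells at scale $s$ contained in $P$. On $A$, the map $\pi_j$ is a constant plus the sum of the increments $\pi_s-\pi_{s+1}$ for $j\le s<i$.

Each increment has norm at most $2^{s+1}$ and is constant on cells at scale $s$. A node $P$ either lies within one such cell or is a union of them. The box of vectors $w_1,w_2,\dots$ has diagonal at most $2(\sum|w_t|^2)^{1/2}$, and the diagonal is subadditive under sums of maps. Hence
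$$\beta(P)\le\sum_{s=j}^{i-1}2^{s+2}\sqrt{N_s(P)}.$$

Let $P_1,\dots,P_\nu$ be the minimal nodes in $A$ with $\beta>2^i$. They are disjoint, so Minkowski's inequality gives
$$2^i\sqrt\nu\le\Big(\sum_t\beta(P_t)^2\Big)^{1/2}\le\sum_{s=j}^{i-1}2^{s+2}\sqrt{N_s(A)}.$$
With $g=2^{i-s}\le2^{i-j}$, a term on the right is $O(2^i\min\{g^{k/2-1},\sqrt n/g\})$. These bounds increase geometrically up to $g=n^{1/k}$ and then decrease geometrically. Their sum is $O(2^iU^{k/2-1})$, so $\nu=O(U^{k-2})$.

Every node in $A$ with $\beta>2^i$ contains some $P_t$, so there are at most $h\nu$ of them. The maximal nodes in $A$ with $\beta\le2^i$ partition $A$, and there are at most $h\nu+1$ of these. ∎

The dependence on $d$ requires one more idea. We sample coordinates for each block, and group the points by which samples their small displacements $x-\pi_j(x)$ disturb.

*Proof of Theorem 6.1.* By Lemma 3.1(d), every component at the start of a step has at most $M=O(c_l\log N)$ points. For a block $(A,B)$ at scale $i$ with centers $a,b$, write
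$$v=b-a,\qquad r=|v|,\qquad n=\max\{|A|,|B|\},\qquad \gamma=300\,(M/n)^{2/k}.$$
The sum of $n$ over all blocks is at most $hN$. Call the block *large* if $\gamma\le1/8$, and *small* otherwise. A small block has $n=O(M)$.

Let $q\in A$ for a large block. The ball $B(q,2r)$ has at least $n>M$ points, while $B(q,\delta(q)/2)\subseteq C_q$ has at most $M$. Lemma 3.1(a) gives $n\le(8r/\delta(q))^kM$. In every step, therefore,
$$\delta(q)^2<\gamma r^2/4.\tag{4}$$

*Sampling Coordinates.* Let $\kappa=\lceil\sqrt{2\log_2N}\,\rceil$. For each large block, put $t=64(\gamma d+4\ln N)$, and let $j$ be the largest integer with
$$4^{i-j}\ge2^{\kappa+2}ht.$$
Partition $A$ and $B$ into *pieces* by Lemma 6.2.

Give coordinate $\ell$ the weight $\mu(\ell)=v_\ell^2/r^2$, so that the weights sum to 1. For any vector $w$,
$$\mu\{\ell:|w_\ell|>|v_\ell|/8\}\le64|w|^2/r^2.\tag{5}$$
Draw sets $J_1,\dots,J_{2\kappa-1}$ for the block. Each contains coordinate $\ell$ with probability $\min\{1,t\mu(\ell)\}$, and all choices are independent.

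Fix pieces $P\subseteq A$ and $P'\subseteq B$. Let $\Gamma$ be the set of coordinates $\ell$ in which all of $\pi_j(P)$ is within $|v_\ell|/8$ of $a$, and all of $\pi_j(P')$ is within $|v_\ell|/8$ of $b$. For either piece, the vector of largest coordinate deviations has norm at most $2^{i+1}+2^i<r/16$. By (5), $\mu(\Gamma)\ge1/2$.

We claim that each $J_g$ satisfies
$$\mu(J_g\cap\Gamma)\ge\gamma\tag{6}$$
except with probability $N^{-4}$. The coordinates of $\Gamma$ with weight at least $1/(4d)$ have total weight at least $1/4$. If those among them that are sampled with certainty have weight at least $1/8$, then (6) holds. Otherwise, the expected number sampled from the rest is at least $t/8$. By the Chernoff bound, at least $t/16$ are sampled except with probability $e^{-t/64}\le N^{-4}$. Their weight is then at least $t/(64d)\ge\gamma$, which proves the claim.

There are at most $N^2$ pairs of pieces over all blocks. With probability $1-o(1)$, (6) holds for all of them and all $g$.

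*Coloring the Points.* Say that $x$ *fails* the index $g$ if, in some large block containing $x$, some $\ell\in J_g$ satisfies
$$|(x-\pi_j(x))_\ell|>|v_\ell|/8.$$
In one block, (5) bounds the weight of such coordinates by $64\cdot4^{j+1}/r^2\le4^{j-i}$. One of them is sampled with probability at most $t\,4^{j-i}\le2^{-\kappa-2}/h$. So $x$ fails each index with probability at most $2^{-\kappa-2}$, independently over indices.

The probability that $x$ fails $\kappa$ or more indices is at most $2^{2\kappa}2^{-\kappa(\kappa+2)}\le N^{-2}$. Fix samples for which (6) always holds and every point fails fewer than $\kappa$ indices.

The *color* of a point is the set of indices it fails. There are at most $4^\kappa$ colors. For any two colors that occur, some index belongs to neither.

*The Hierarchy.* Let $T$ first split $S$ into its color classes. Below a class $Y$, its nodes are the distinct nonempty sets $P\cap Y$ with $P\in T_0$.

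Consider nonempty sets $Q=P\cap Y$ and $R=P'\cap Y'$, where $P,P'$ are pieces on the two sides of a large block. Choose an index $g$ in neither color. In each coordinate $\ell\in J_g\cap\Gamma$, all of $Q$ is within $|v_\ell|/4$ of $a$, and all of $R$ is within $|v_\ell|/4$ of $b$. The boxes are thus at least $|v_\ell|/2$ apart in that coordinate. By (6),
$$\operatorname{gap}(Q,R)^2\ge\gamma r^2/4.$$
By (4), $(Q,R)$ is final.

Let $\mathcal F$ consist of these pairs, the singleton pairs in small blocks, and the pairs $(\{q\},\{q\})$. It partitions $S\times S$ into final node pairs. Breaking each $Q$ into singletons gives another such partition $\mathcal F_1$.

*Counting Pairs.* Small blocks and the diagonal contribute $O(MhN)$ pairs to either partition. A large block, with $U=\min\{2^{i-j},n^{1/k}\}$, contributes
$$O(16^\kappa h^2U^{2k-4})\ \text{ to }\mathcal F\qquad\text{and}\qquad O(4^\kappa h\,nU^{k-2})\ \text{ to }\mathcal F_1.\tag{7}$$

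By the choice of $j$, we have both
$$U^2\le n^{2/k}\qquad\text{and}\qquad U^2\le2^{O(\kappa)}\max\{1,\;d(M/n)^{2/k}\}.$$
If the maximum is 1, then $U^4\le2^{O(\kappa)}$. Otherwise, multiplying the two bounds gives $U^4\le2^{O(\kappa)}dM^{2/k}$. Since also $U^4\le N^{4/k}$, in all cases
$$U^4\le2^{O(\kappa)}M^{2/k}\Lambda.$$

Now $U^{2k-4}\le nU^{k-4}$ and $k\ge4$. The quantities in (7) are therefore at most $2^{O(\kappa)}Mn\Lambda^{k/4-1}$ and $2^{O(\kappa)}Mn\Lambda^{k/4-1/2}$. Summing over blocks and applying Theorem 4.1 gives the bounds with $H=2^{O(\sqrt{\log N})}$.

*High Dimension.* If $d\ge N^{4/k}$, instead take $j\le i$ so small that $\pi_j$ is the identity, and use $T_0$ with no sampling or colors. Since $\mu(\Gamma)\ge1/2\ge\gamma$, every pair of pieces is already final. The factors $16^\kappa$ and $4^\kappa$ disappear from (7), and $U^4\le N^{4/k}=\Lambda$. The same sum gives $H=O(\log^4N)$. ∎

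## 7. CONCLUSION

For fixed expansion and linkage expansion constants, we have determined the worst-case cost of dual-tree Borůvka on the best box hierarchy, up to a factor $N^{o(1)}$. A dimension-free, almost linear bound holds for $c\le16$ and fails for every $c>16$. Applying Theorem 6.1 to the sets of Theorem 5.1 shows that, on those same sets, the best dual-tree traversal beats every single-tree traversal by a factor $\sqrt\Lambda\,N^{-o(1)}$.

The lower bound is asymptotic and does not predict running times at the sizes tested in [17]. It does not cover algorithms that first rotate the data or that also prune with balls. We leave open the single-tree exponent for $c<16$, and whether the factor $2^{O(\sqrt{\log N})}$ can be made polylogarithmic in every dimension.

## REFERENCES

[1] P. K. Agarwal, M. de Berg, J. Gudmundsson, M. Hammar, and H. J. Haverkort. Box-trees and R-trees with near-optimal query time. *Discrete Comput. Geom.*, 28, 2002.

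[2] M. Bazzani and S. Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313.

[3] J. L. Bentley and J. H. Friedman. Fast algorithms for constructing minimal spanning trees in coordinate spaces. *IEEE Trans. Computers*, 27, 1978.

[4] A. Beygelzimer, S. Kakade, and J. Langford. Cover trees for nearest neighbor. In *ICML*, 2006.

[5] P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *J. ACM*, 42, 1995.

[6] R. R. Curtin, W. B. March, P. Ram, D. V. Anderson, A. G. Gray, and C. L. Isbell. Tree-independent dual-tree algorithms. In *ICML*, 2013.

[7] S. Dasgupta and Y. Freund. Random projection trees and low dimensional manifolds. In *STOC*, 2008.

[8] Y. Elkin. *A new compressed cover tree for k-nearest neighbour search and the stable-under-noise mergegram of a point cloud*. PhD thesis, University of Liverpool. arXiv:2205.10194.

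[9] Y. Elkin and V. Kurlin. A new near-linear time algorithm for k-nearest neighbor search using a compressed cover tree. In *ICML*, 2023.

[10] A. G. Gray and A. W. Moore. 'N-body' problems in statistical learning. In *NIPS 13*, 2001.

[11] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 35, 2006.

[12] G. R. Hjaltason and H. Samet. Incremental distance join algorithms for spatial databases. In *SIGMOD*, 1998.

[13] D. R. Karger and M. Ruhl. Finding nearest neighbors in growth-restricted metrics. In *STOC*, 2002.

[14] F. Korn, B.-U. Pagel, and C. Faloutsos. On the "dimensionality curse" and the "self-similarity blessing". *IEEE Trans. Knowl. Data Eng.*, 13, 2001.

[15] J. C. Lagarias, J. H. Spencer, and J. P. Vinson. Counting dyadic equipartitions of the unit square. *Discrete Math.*, 257, 2002.

[16] S. Maneewongvatana and D. M. Mount. On the efficiency of nearest neighbor searching with data clustered in lower dimensions. In *ICCS*, 2001.

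[17] W. B. March, P. Ram, and A. G. Gray. Fast Euclidean minimum spanning tree: algorithm, analysis, and applications. In *KDD*, 2010.

[18] A. V. C. Quadros and A. L. F. Cançado. COBRA: Certificate-oriented Borůvka algorithm for exact Euclidean minimum spanning trees from nearest-neighbor lists. arXiv:2612.43633.

[19] P. Ram, D. Lee, W. B. March, and A. G. Gray. Linear-time algorithms for pairwise statistical problems. In *NIPS*, 2009.

[20] S. Vempala. Randomly-oriented k-d trees adapt to intrinsic dimension. In *FSTTCS*, 2012.
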